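# Minimax Optimal Occupancy Matching with and without Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning fits the learner's state-action occupancy to $N$ demonstrations. With $S$ states and horizon $H$, fitting in total variation leaves an imitation gap of order $H\sqrt{S/N}$. Replay estimation lowers this to $SH^{3/2}/N$ by improving the target of the fit. We ask whether improving the loss could do the same.

We first find the worst-case rate of a broad family of $f$-divergences. The slow rate comes from the kink of total variation: the unmodified Jensen–Shannon objective of GAIL attains $\min\{SH^2/N,\ H\sqrt{S/N}\}$. We then prove that, for $S\ge H$, no convex function of the occupancy measure does better, however it is built from the demonstrations, even when it is minimized exactly in the true MDP. If the objective may also use $M\le N^2/(SH)$ replays of cached expert actions, the optimal rate is $\min\{H,\ SH^2/N,\ H\sqrt{S/(N+M)}\}$, up to constants. The Jensen–Shannon guarantee extends to function approximation.

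## 1 Introduction

An online imitation learner holds $N$ expert demonstrations and a simulator. Many such learners turn the demonstrations into a loss $L$ on state-action occupancy measures and use the simulator to solve

$$\min_\pi\ L(d^\pi). \tag{1}$$

Every adversarial loss $L(d)=\sup_g\{\langle g,d\rangle-\Psi(g)\}$ is convex, whatever the discriminator class or the data-dependent penalty $\Psi$ (Ho and Ermon, 2016).

Swamy et al. (2022) showed that (1) can override observed expert actions in order to reproduce sampling noise, at a cost of order $H/\sqrt N$. Their remedy, replay estimation (RE), executes cached expert actions in the simulator to obtain a less noisy target. It improves on both moment matching (MM) and behavioral cloning (BC). Their lower bound, however, concerns a single loss, total variation. This leaves a basic question: *could a better loss make replay unnecessary?*

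A better loss does help. It attains the better of the BC and MM rates, but it goes no further. The reason is that ***a convex objective compares policies against a preferred occupancy, and it must choose that occupancy from data too noisy to locate the expert's.*** We make three contributions.

1. We determine the worst-case gap of matching in an $f$-divergence that behaves like $|u-1|^p$ near $u=1$, for $p\in[1,2]$ (Theorem 1). Every $p>1$ gives a $1/N$ rate, with horizon exponent $p/(p-1)$. For GAIL we also treat general discriminator classes (Theorem 5).
2. We prove one lower bound for all convex objectives (Theorem 2). It shows that GAIL's objective is minimax optimal among those built without replay.
3. We determine how the best convex objective improves with the number of replays (Corollary 4).

Two examples convey the ideas before we state the results.

## 2 What an Objective Can See

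This section is informal.

**A Kink Rewards Copying Noise.** Suppose that the expert's first action leads to a good or a bad absorbing state with equal probability, and that the other action leads to the bad one. This is essentially the example of Swamy et al. The demonstrations may overstate the bad state by about $N^{-1/2}$.

Moving mass $\eta$ to the wrong action costs about $\eta$ at the first step. At each later step it earns $\eta$ times the slope of the loss. For total variation that slope is constant, so the deviation pays. For Jensen–Shannon the slope is about $N^{-1/2}$, so the deviation stops paying once $N\gg H^2$.

**Convexity Forces a Guess.** Now let many rare decision states feed the same two absorbing states. Add a frequently visited state that feeds them too, with a tilt too small to detect. The objective can impose the demonstrated actions. At undemonstrated states it knows neither the right action nor where the actions lead.

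The consequences of these decisions appear through a single number, the imbalance between the absorbing states. A convex objective has a preferred imbalance and pulls toward it. The hidden tilt often places that preference on the wrong side of everything the learner can achieve. The optimizer then uses its exact knowledge of the dynamics in the wrong direction.

**Replay Measures the Tilt.** Replays pass through the frequently visited state and eventually reveal its tilt. The tilt need only be as large as the total effect of the rare decisions, which scales as $1/N$. Detecting it therefore takes a number of replays quadratic in $N$.

## 3 Theoretical Analysis

Proofs appear in the appendices.

**Notation.** An instance consists of an episodic MDP and a deterministic expert $\pi^E$. The MDP has $S$ states, finitely many actions, horizon $H$ and rewards in $[0,1]$. Transitions, rewards and policies may depend on time.

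The dataset $D$ contains $N$ independent expert trajectories, without rewards. Let $d^\pi_t$ be the law of $(s_t,a_t)$ under $\pi$, and let $d_t^D$ be its empirical counterpart in $D$. As $\pi$ ranges over stochastic policies, $d^\pi=(d_t^\pi)_{t\le H}$ ranges over the polytope cut out of $\Delta=\Delta(\mathcal S\times\mathcal A)^H$ by the flow equations (Puterman, 1994).

We write $\mathrm{Gap}=J(\pi^E)-J(\hat\pi)$, where $J$ is expected total reward and $\hat\pi$ solves (1). If there are several minimizers, the worst one counts. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript $f$ allows dependence on $f$.

**Known rates.** BC has worst-case gap of order $\min\{H,SH^2/N\}$. With known transitions, Mimic-MD attains $SH^{3/2}/N$ (Rajaraman et al., 2020), and RE generalizes that algorithm. This dependence on $H$ and $N$ is optimal for high-probability guarantees (Rajaraman et al., 2021).

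Total variation matching has worst-case gap of order $\min\{H,H\sqrt{S/N}\}$ (Swamy et al., 2022; Xu et al., 2022). Other divergences were studied by Ke et al. (2019), Ghasemipour et al. (2019) and Xu et al. (2020). We know of no earlier $1/N$ bound on the imitation gap of GAIL's unmodified objective.

**Divergence matching.** For a convex $f$ with $f(1)=0$, consider

$$L_f(d)=\sum_{t,s,a} d_t^D(s,a)\,f\!\left(\frac{d_t(s,a)}{d_t^D(s,a)}\right). \tag{2}$$

A term with $d^D_t(s,a)=0$ means $f'(\infty)\,d_t(s,a)$, and $f(0)$ is defined as a limit.

**Definition 1 (Order).** The function $f$ has *order* $p\in[1,2]$ if it is differentiable away from $1$ and there are $c,C>0$ such that

$$c\,\min\{1,|u-1|\}^{p-1}\ \le\ \operatorname{sign}(u-1)f'(u)\ \le\ C\,|1-1/u|^{p-1}\qquad(u>0,\ u\ne1).$$

Total variation has order 1. The following have order 2, with $c=1/4$ and $C=1$:

- Jensen–Shannon, with $f'(u)=\ln\frac{2u}{1+u}$;
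- squared Hellinger distance, with $f'(u)=1-u^{-1/2}$;
- forward KL, with $f'(u)=1-1/u$.

For Jensen–Shannon, (2) is the GAIL objective with time included in the state and no entropy bonus.

**Theorem 1.** *Let $f$ have order $p$. On every instance, minimizing $L_f$ gives*

$$\mathbb E[\mathrm{Gap}]\ \lesssim_f\ \min\left\{H,\ H\sqrt{\frac SN},\ \frac{S\,H^{p/(p-1)}}{N}\right\},$$

*where the last term is omitted for $p=1$. If $S\ge3$ and $H,N$ exceed constants depending on $f$, the reverse inequality holds on an instance with two actions.*

The case $p=1$ is the known result above. For $p=2$, one fixed objective attains both the BC rate and the MM rate, without data splitting or tuning. In particular, the $H/\sqrt N$ lower bound does not extend to GAIL's original loss.

### 3.1 All Convex Objectives

An objective could be far more elaborate than (2). It could reweight rare states, smooth the target, split the data or impose constraints. We allow all of these, and we also allow replay.

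The *cache* is the set of pairs $(t,s)$ visited in $D$, together with the actions taken there. A *replay* is a simulator rollout that plays cached actions and stops on reaching an uncached pair.

**Definition 2 (Convex rule).** A *convex rule with $M$ replays* is a possibly randomized map from $D$ and $M$ independent replays to a lower semicontinuous convex function $L:\Delta\to\mathbb R\cup\{\infty\}$. The map may depend on the problem sizes, but it has no other information about the instance. The learner solves (1) exactly, over all stochastic policies, in the true MDP.

The rule is *separable* if $L(d)=\sum_{t,s}L_{t,s}(d_t(s,\cdot))$, with each term convex and lower semicontinuous.

Thus a rule chooses a convex MDP in the sense of Zahavy et al. (2021). With $M=0$, the definition includes:

- every $f$-divergence and every integral probability metric;
- feature matching, including its maximum causal entropy form;
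- learned support rewards, such as those of Wang et al. (2019);
- hard constraints to copy demonstrated actions, and sums of any of these.

With $M>0$, it includes the tabular RE objective.

**Theorem 2.** *Let $S\ge7$, $H\ge2$, $N\ge1$ and $M\ge0$. For every convex rule with $M$ replays, there is an instance with two actions on which*

$$\mathbb E[\mathrm{Gap}]\ \gtrsim\ \min\left\{H,\ H\sqrt{\frac{S}{N+M}},\ \frac{SH\min\{S,H\}}{N}\right\}.$$

*On this instance the reward does not depend on the action, and the expert is optimal. For separable rules, $\min\{S,H\}$ may be replaced by $H$.*

**Remark 1.** The theorem covers strictly convex objectives, so it does not rest on unfavorable ties. It also does not follow from lower bounds for offline imitation. The optimizer knows the dynamics, and Theorem 1 already beats the offline rate when $S\ll N\ll SH^2$.

The matching upper bound combines Theorem 1 with the RE target of Swamy et al., adding a constraint to copy demonstrated actions.

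**Theorem 3.** *For every $M\ge0$, some separable convex rule with $M$ replays satisfies, on every instance,*

$$\mathbb E[\mathrm{Gap}]\ \lesssim\ \min\left\{H,\ \frac{SH^2}{N},\ H\sqrt{\frac S{N+M}}+\frac{SH^{3/2}}{N}\right\}.$$

**Corollary 4.** *Let $H\ge2$, $S\ge\max\{H,7\}$ and $0\le M\le N^2/(SH)$. Then*

$$\inf_{\text{convex rules}}\ \sup_{\text{instances}}\ \mathbb E[\mathrm{Gap}]\ \asymp\ \min\left\{H,\ \frac{SH^2}{N},\ H\sqrt{\frac S{N+M}}\right\}.$$

*For separable rules this holds for every $S\ge7$. At $M=0$, Jensen–Shannon matching attains it.*

Replay therefore gives no improvement in the worst-case rate until $M$ exceeds both $N$ and $N^2/(SH^2)$. For $N\ge SH$ and large $H$, reaching the rate $SH^{3/2}/N$ requires $N+M\gtrsim N^2/(SH)$, and this many replays suffice. Swamy et al.'s finite-replay bound contains a term proportional to $H/\sqrt M$. In the range where replay helps, no other convex use of the same replays removes that term.

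**Remark 2.** The Mimic-MD objective uses no replays. It is convex in the occupancy measure of the state *augmented by one bit*, which records whether the trajectory has left the cache. RE uses this bit, its prefix weight, only when building the target. Corollary 4 gives the price of withholding the bit from the discriminator: order $N^2/(SH)$ replays.

## 4 Function Approximation: Logistic Discriminators

The fast rate for GAIL does not need a tabular discriminator. Let the state space be arbitrary. For each $t$, let $\mathcal F_t$ be a set of at most $F_{\max}$ functions from $\mathcal S\times\mathcal A$ to $[-1,1]$. Put $\psi(u)=\ln\frac{2}{1+e^{-u}}$. Up to an additive constant, the logistic objective with a trainable output scale is

$$L(d)=\sum_{t=1}^H\ \max_{g\in\mathcal F_t,\ |\lambda|\le1}\Big\{\mathbb E_{d_t}\psi(\lambda g)+\mathbb E_{d_t^D}\psi(-\lambda g)\Big\}. \tag{3}$$

**Theorem 5.** *Let $\hat\pi$ minimize (3) over a policy class containing $\pi^E$, and put $\varepsilon=\ln(2HF_{\max}/\delta)/N$. With probability at least $1-\delta$, both statements hold.*

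1. *If $r_t\in\mathcal F_t$ for every $t$, then $\mathrm{Gap}\le10H\sqrt\varepsilon$.*
2. *If $\mathbf 1\{a\ne\pi_t^E(s)\}\in\mathcal F_t$ for every $t$, then $\mathrm{Gap}\le8H^2\varepsilon$.*

To meet the second condition, include the disagreement indicator of each member of a finite realizable policy class. In the instances of Theorem 2, all possible rewards and indicators fit in classes with $\ln F_{\max}=O(S)$. Hence, when $\ln F_{\max}\gtrsim H$, no replay-free convex rule has a better worst-case expected rate than the minimum of these two bounds.

## 5 Discussion and open problems

The advantage of RE over total variation matching has two parts. Passing from $1/\sqrt N$ to $1/N$ requires only a smooth divergence. Passing from $H^2$ to $H^{3/2}$ cannot be achieved by any convex loss on state-action occupancies built from demonstrations alone.

**Few states and coupled objectives.** For $S<H$, our bounds match only for separable rules. The general proof places each group of rare decisions at a single time step, which uses many states. We do not know whether a nonseparable convex rule can beat the separable rate when $S$ is constant.

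**Other uses of the simulator.** Theorem 2 does not cover discriminators that see transitions or histories, optimization over nonconvex sets of occupancies, or rollouts that explore beyond the cache. The first case seems the most interesting. What is the best rate for a convex objective on the laws of $(s_t,a_t,s_{t+1})$?

## References

- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- S. Ghasemipour, R. Zemel, S. Gu. A divergence minimization perspective on imitation learning methods. arXiv:1911.02256, 2019.
- J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.
- L. Ke, S. Choudhury, M. Barnes, W. Sun, G. Lee, S. Srinivasa. Imitation learning as $f$-divergence minimization. arXiv:1905.12888, 2019.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
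- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990, 2020.
- N. Rajaraman, Y. Han, L. Yang, K. Ramchandran, J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
- P. Samuelson. A note on the pure theory of consumer's behaviour. *Economica*, 1938.
- G. Swamy, N. Rajaraman, M. Peng, S. Choudhury, J. A. Bagnell, Z. S. Wu, J. Jiao, K. Ramchandran. Minimax optimal online imitation learning via replay estimation. arXiv:2205.15397, 2022.
- R. Wang, C. Ciliberto, P. Amadori, Y. Demiris. Random expert distillation: imitation learning via expert policy support estimation. ICML, 2019.
- T. Xu, Z. Li, Y. Yu. Error bounds of imitating policies and environments. arXiv:2010.11876, 2020.
- T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. Understanding adversarial imitation learning in small sample regime: a stage-coupled analysis. arXiv:2208.01899, 2022.
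- T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.

## Appendix A. Imitation gap of divergence matching: Proof of Theorem 1

### A.1 Upper bound

Index triples $(t,s,a)$ by $v$. Write $x_v,\mu_v,q_v$ for the learner's, the expert's and the empirical occupancies. Write $L_f(x)=\sum_v\ell_v(x_v)$, so that each $\ell_v$ is convex, nonnegative and zero at $q_v$. Definition 1 gives $c\le f'(\infty)\le C$.

For $\mu_v>0$, put $\delta_v=|q_v-\mu_v|/\mu_v$. By Definition 1, $\ell_v$ has a subgradient at $\mu_v$ of absolute value at most $C\delta_v^{p-1}$. This includes the case $q_v=0$. Convexity gives

$$\ell_v(\mu_v)-\ell_v(x_v)\le C\delta_v^{p-1}|x_v-\mu_v|,\qquad \ell_v(\mu_v)\le C\mu_v\delta_v^p. \tag{4}$$

If $\mu_v=0$, then $q_v=0$ almost surely, so $\ell_v(\mu_v)=0$ and $\ell_v(x_v)\ge cx_v$.

Let $X_t$ be the sum of $\mu_v\delta_v^2$ over the triples at time $t$ with $\mu_v>0$. There are at most $S$ such triples, because the expert is deterministic. Hence $\mathbb EX_t\le S/N$.

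**The $1/N$ rate.** We control the learner's mass outside the expert's support. Foster et al. (2024) use the same principle for the Hellinger distance between trajectory laws.

Let $p>1$ and $W=\sum_{v:\mu_v=0}x_v$. The learner plays a nonexpert action during an episode with probability at most $W$. Coupling the two policies until that happens gives

$$\|x_t-\mu_t\|_1\le2W,\qquad \mathrm{Gap}\le HW.$$

Choose $\omega$ with $\omega^{p-1}=c/(4CH)$. Start from $L_f(x)\le L_f(\mu)$. Apply the first inequality of (4) when $\delta_v\le\omega$. Otherwise apply the second, together with $\delta_v^p\le\omega^{p-2}\delta_v^2$. This yields

$$cW\le\sum_{v:\mu_v>0}\big[\ell_v(\mu_v)-\ell_v(x_v)\big]\le 2CH\omega^{p-1}W+C\omega^{p-2}\sum_tX_t .$$

The first term on the right equals $cW/2$. Therefore $W\le\sum_tX_t/(2H\omega)$, and

$$\mathbb E[\mathrm{Gap}]\le\frac{SH}{2N}\left(\frac{4CH}{c}\right)^{1/(p-1)}.$$

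**The $1/\sqrt N$ rate.** Let $\varphi(r)=c\int_0^r\min\{1,s\}^{p-1}\,ds$. This function is convex and $c$-Lipschitz. It satisfies $f(u)\ge\varphi(|u-1|)$, and $\varphi(r)\ge cr^p/4$ for $r\le2$.

By Jensen's inequality, the time-$t$ part of $L_f(x)$ is at least

$$\varphi\Big(\sum_{q_v>0}|x_v-q_v|\Big)+c\sum_{q_v=0}x_v\ \ge\ \varphi(\|x_t-q_t\|_1),$$

where the sums run over time $t$. By (4) and Jensen's inequality, the time-$t$ part of $L_f(\mu)$ is at most $CX_t^{p/2}$. Hence

$$\sum_t\|x_t-q_t\|_1^p\le\frac{4C}{c}\sum_tX_t^{p/2}.$$

Taking expectations and applying Jensen's inequality on both sides gives $\sum_t\mathbb E\|x_t-q_t\|_1\lesssim_f H\sqrt{S/N}$. Finally, $\|q_t-\mu_t\|_1\le\sqrt{X_t}$ and $\mathrm{Gap}\le\sum_t\|x_t-\mu_t\|_1$. The bound $\mathrm{Gap}\le H$ is trivial. ∎

### A.2 Lower bound

We use many small copies of the first example in Section 2. Let $n_0$ be a large absolute constant, and set

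$$k=\min\left\{\Big\lfloor\frac{S-1}2\Big\rfloor,\Big\lfloor\frac N{2n_0}\Big\rfloor\right\},\qquad n=\min\left\{\frac N{2k},\ \Big(\frac{c(H-1)}{7C}\Big)^{2/(p-1)}\right\}.$$

For $p=1$, omit the second entry in $n$. When $H$ and $N$ are large enough, we have $k\asymp\min\{S,N\}$, $n\ge n_0$ and

$$c(H-1)\,n^{-(p-1)/2}\ge7C. \tag{5}$$

**The instance.** There are $k$ initial states, each of probability $n/N$. The remaining probability goes to an absorbing state with no reward. Each of the $k$ initial states has its own good and bad absorbing states from time 2 onward, and only good states pay reward 1. The expert's action leads to each of the two with probability $1/2$. The other action leads to the bad one. At most $2k+1\le S$ states are used at any time.

**A misleading sample.** Fix one copy. Let $G$ and $B$ count the demonstrations that reach its good and bad states. Consider the event

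$$n/4\le G\le n/2-\sqrt n,\qquad n/2+\sqrt n\le B\le n. \tag{6}$$

The variable $G$ is binomial, with mean $n/2$ and variance in $[3n/8,n/2]$. Given a value of $G$ as in (6), $B$ is binomial, with mean in $[n/2,2n/3]$ and variance in $[n/3,2n/3]$. By the Berry–Esseen theorem, (6) has probability bounded below by an absolute constant once $n_0$ is large.

**The learner's response.** The objective separates over copies. At absorbing states, playing the expert's action minimizes it, because $f'\le f'(\infty)$. The probability $\eta$ of the wrong initial action therefore minimizes

$$F(\eta)=(G+B)f\Big(\frac{n(1-\eta)}{G+B}\Big)+f'(\infty)n\eta+(H-1)\Big[Gf\Big(\frac{n(1-\eta)}{2G}\Big)+Bf\Big(\frac{n(1+\eta)}{2B}\Big)\Big].$$

Assume (6) and $0\le\eta\le n^{-1/2}$. The first argument $u$ of $f$ satisfies $|1-1/u|\le2$. The second is at least $1+n^{-1/2}$, and the third is less than 1. By Definition 1 and (5), the right derivative satisfies

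$$F'(\eta)/n\le 2C+C-\tfrac c2(H-1)\,n^{-(p-1)/2}<0.$$

So every minimizer has $\eta\ge n^{-1/2}$, and the copy contributes at least $(H-1)\sqrt n/(2N)$ to the gap. No copy contributes negatively. Thus $\mathbb E[\mathrm{Gap}]\gtrsim kH\sqrt n/N$, and substituting $k$ and $n$ gives the claim. ∎

## Appendix B. Lower bounding the gap of convex rules: Proof of Theorem 2

We bound the gap averaged over a fixed finite family of instances. We may condition on the rule's internal randomness, so assume that the rule is deterministic. "The data" means $D$ together with the replays.

### B.1 Reduction to strictly convex objectives

If $L\equiv\infty$, replace it by $0$, which has the same minimizers. Otherwise define

$$L_n(d)=\min_{d'\in\Delta}\{L(d')+n\|d-d'\|_2\}+\|d\|_2^2/n.$$

This function is finite, continuous and strictly convex. For a separable rule, apply the same operation to each term.

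Let $d_n$ minimize $L_n$ over the occupancy polytope, and suppose that $d_n\to d$ along a subsequence. Since $L$ is lower semicontinuous and bounded below, $L(d)\le\liminf L_n(d_n)$ along that subsequence. Also $L_n(d_n)\le L(d'')+\|d''\|_2^2/n$ for every feasible $d''$. Hence $d$ minimizes $L$.

The worst gap among minimizers of $L$ is therefore at least the limit superior of the gaps of the $d_n$. Gaps are bounded by $H$, so by the reverse Fatou lemma it suffices to treat the $L_n$. From now on $L$ is finite, continuous and strictly convex, as is each of its terms in the separable case.

### B.2 The instances

Put $k=\lfloor S/7\rfloor$ and $T=\lfloor H/2\rfloor$. Let $K=\min\{k,T\}$ for general rules and $K=T$ for separable rules. Define

$$\theta=\frac14\min\left\{1,\ \sqrt{\frac k{N+M}},\ \frac{kK}N\right\},\qquad h=\frac1{2k},\qquad\kappa=\frac{\theta}{2kK}.$$

Note that $h\theta=\kappa K$ and $N\kappa\le1/8$.

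**Blocks.** There are $k$ blocks. Block $j$ has one *hub*, $K$ *decision states* and two absorbing *sinks*, $(j,+)$ and $(j,-)$. Each hub or decision state occurs at one specified time, at most $T$.

A trajectory stays in a waiting state until it enters a hub or a decision state, possibly at time 1. Entry does not depend on actions. Each hub is entered with probability $h$, and each decision state with probability $\kappa$. These probabilities sum to $(1+\theta)/2<1$. The remaining trajectories wait forever.

**Parameters.** Block $j$ has a sign $\sigma_j\in\{\pm1\}$ and labels $e_j\in\{0,1\}^K$. All signs and labels are independent and uniform.

- The hub leads to sink $(j,\sigma_j)$ with probability $(1+\theta)/2$, and otherwise to the other sink.
- At decision state $i$, action $e_{ji}$ leads to each sink with probability $1/2$. The other action leads to $(j,-\sigma_j)$.
- The reward is 1 at each sink $(j,\sigma_j)$ and 0 elsewhere.

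Actions have no effect outside decision states. The expert plays $e_{ji}$ at decision states and 0 elsewhere, so it is optimal.

**Timing.** State names can be reused at different times.

For general rules, the hub and all decision states of block $j$ occur at the same time $t_j$, with at most $\lceil k/T\rceil$ blocks per time. This needs at most $1+2k+(K+1)\lceil k/T\rceil\le6k+1\le S$ states.

For separable rules, every hub occurs at time 1, and decision state $i$ of each block occurs at time $i$. This needs at most $4k+1$ states.

**The gap.** Let $\eta_{ji}$ be the learner's probability of the wrong action at decision state $i$ of block $j$. A wrong action loses probability $1/2$ of reaching the rewarded sink, and at least $H/2$ steps remain. Hence

$$\mathrm{Gap}\ge\frac{H\kappa}4\sum_{j,i}\eta_{ji}.$$

We will prove that, for each $j$,

$$\mathbb E\sum_i\eta_{ji}\ge K/16. \tag{7}$$

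This gives $\mathbb E[\mathrm{Gap}]\ge H\theta/128$, which proves the theorem.

Fix $j$ and drop it from the notation. Let $U$ be the set of decision states of this block that do not appear in $D$.

**Lemma 1.**

*(a) Given the data, all signs and the other blocks' labels, the labels $(e_i)_{i\in U}$ are independent and uniform.*

*(b) Let $\zeta$ be a real function of the data and the other blocks' parameters. Then, for each $i$,*

$$\Pr(\sigma\zeta\le0\text{ and }i\in U)\ge1/4.$$

*Proof.* Demonstrations never visit $U$, and replays stop there before acting. The likelihood of the data therefore does not depend on the labels in $U$. This proves (a).

For (b), condition on every parameter except $\sigma$. The only observed transitions whose law depends on $\sigma$ are those leaving this hub. Their expected number is at most $(N+M)h$. Each contributes

$$\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$$

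to the KL divergence between the two laws of the data. By the chain rule, that divergence is at most $4\theta^2(N+M)h\le1/8$.

Pinsker's inequality bounds the total variation distance by $1/4$. Le Cam's two-point bound then gives $\Pr(\sigma\zeta\le0)\ge3/8$. Finally, $\Pr(i\notin U)\le N\kappa\le1/8$. ∎

### B.3 General convex rules

The next lemma is a form of the weak axiom of revealed preference (Samuelson, 1938).

**Lemma 2.** *Let $L$ be continuous and strictly convex on a compact convex set $\mathcal C$, with minimizer $d^\circ$. Let $g,g'$ be affine, with $g(d^\circ)\le0$ and $g'(d^\circ)\le0$. Suppose that $d$ minimizes $L$ on $\mathcal C\cap\{g=0\}$ and that $d'$ minimizes it on $\mathcal C\cap\{g'=0\}$. Then $g(d')\le0$ or $g'(d)\le0$.*

*Proof.* By symmetry, assume $L(d')\le L(d)$. If $g(d')>0$, the segment from $d'$ to $d^\circ$ contains a point $d''\ne d'$ with $g(d'')=0$. Strict convexity gives $L(d'')<L(d')\le L(d)$, contradicting the choice of $d$. ∎

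For $d\in\Delta$, let $z(d)$ be the mass of this block's sink $+$ minus the mass of its sink $-$, at time $t_j+1$. Let $\eta_i(d)=d_{t_j}(i,1-e_i)/\kappa$.

The parameters $(\sigma,e)$ enter only two flow equations, those for these sinks at time $t_j+1$. The earlier equations fix the hub's mass at $h$ and each decision state's mass at $\kappa$. Given this, the sum of the two equations says that the sinks have total mass $h+K\kappa$. Their difference says

$$g(d):=\sigma z(d)-\kappa\Big(K-\sum_i\eta_i(d)\Big)=0, \tag{8}$$

where we used $h\theta=\kappa K$.

Let $\mathcal C\subseteq\Delta$ be defined by all the flow equations except (8). This polytope does not depend on $(\sigma,e)$, and the true occupancy polytope is $\mathcal C\cap\{g=0\}$. Let $d^\circ$ minimize $L$ on $\mathcal C$. Then $\zeta=z(d^\circ)$ is a function of the data and the other blocks' parameters.

Condition as in Lemma 1(a), and suppose that $\sigma\zeta\le0$. Since $0\le\eta_i\le1$ on $\mathcal C$, we have $g(d^\circ)\le0$ for every choice of labels.

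Pair each possible label vector $e$ with the vector $e'$ obtained by flipping all labels in $U$. Use primes for the quantities belonging to $e'$, and let $d,d'$ be the learner's two outputs. Both minimize the same $L$, since the data are the same. On $\mathcal C$ we have $\eta_i'=1-\eta_i$ for $i\in U$, and $\eta_i'=\eta_i$ otherwise. Since $g(d)=g'(d')=0$,

$$g(d')=\kappa\Big(|U|-2\sum_{i\in U}\eta'_i(d')\Big),\qquad g'(d)=\kappa\Big(|U|-2\sum_{i\in U}\eta_i(d)\Big).$$

By Lemma 2, one of these is nonpositive. So in at least one of the two instances, the learner's error probabilities on $U$ sum to at least $|U|/2$. The two instances are equally likely by Lemma 1(a). Lemma 1(b) now gives

$$\mathbb E\sum_i\eta_i\ \ge\ \tfrac14\,\mathbb E\big[|U|\,\mathbf 1\{\sigma\zeta\le0\}\big]\ \ge\ K/16.$$

This is (7). ∎

### B.4 Separable rules

Use the second timing. Let $y_i$ be the probability of action 1 at decision state $i$. At each time $t\ge2$, the two sinks have a fixed total mass of at least $h$, and their imbalance is

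$$z_t=\sigma\kappa\Big(K-\sum_{i<t}\eta_i\Big).$$

Thus $0\le\sigma z_t<h$ under every policy.

Minimize out the actions at the sinks, which do not affect the dynamics. The part of the objective that depends on this block's decisions becomes

$$\sum_i b_i(y_i)+\sum_{t\ge2}\phi_t(z_t).$$

Each $b_i$ is strictly convex on $[0,1]$, each $\phi_t$ is convex on $[-h,h]$, and all are determined by the data. Let $y_i^\circ$ minimize $b_i$, and let $\eta_i^\circ$ be the corresponding error probability. Let $\lambda_t$ be the right derivative of $\phi_t$ at 0, and put $\zeta_i=-\sum_{t>i}\lambda_t$.

We claim that $\sigma\zeta_i\le0$ implies $\eta_i\ge\eta_i^\circ$. Suppose instead that $\eta_i<\eta_i^\circ$, and move $y_i$ to $y_i^\circ$. This strictly lowers $b_i$. It also lowers $\sigma z_t$ by the same amount $\tau>0$ for every $t>i$, while keeping it nonnegative.

On $u\ge0$, the function $u\mapsto\phi_t(\sigma u)$ has slope at least $\sigma\lambda_t$. The second sum therefore falls by at least $-\tau\sigma\zeta_i\ge0$. This contradicts optimality and proves the claim.

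For $i\in U$, Lemma 1(a) shows that $\eta_i^\circ$ has conditional mean $1/2$. Lemma 1(b), applied to $\zeta_i$, gives $\mathbb E\eta_i\ge1/8$. Summing over $i$ proves (7). ∎

## Appendix C. Upper bounds with replay and function approximation

### C.1 Proof of Theorem 3 and Corollary 4

If $M\le N$, use Jensen–Shannon matching and Theorem 1. If $N=1$, the bound is trivial. Otherwise we use the estimator of Rajaraman et al. (2020) and Swamy et al. (2022), and repeat their variance calculation.

Split $D$ into nearly equal parts $D_1$ and $D_2$. For a trajectory, let $\mathcal P_t$ indicate that its first $t$ states all lie in the cache of $D_1$. Define

$$\tilde d_t(s,a)=\mathbb E_{\text{replays}}\big[\mathbf 1\{s_t=s,a_t=a\}\mathcal P_t\big]+\mathbb E_{D_2}\big[\mathbf 1\{s_t=s,a_t=a\}(1-\mathcal P_t)\big].$$

A replay has the expert's law until it leaves the cache of $D_1$. Hence $\tilde d_t$ is unbiased for $\mu_t=d_t^{\pi^E}$, given $D_1$. For a fresh expert trajectory,

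$$\mathbb E[1-\mathcal P_t]\le\sum_v\mu_v(1-\mu_v)^{|D_1|}\le\frac{SH}{|D_1|}.$$

Both terms of $\tilde d_t$ are supported on the at most $S$ expert pairs at time $t$. Bounding their variances by their second moments and applying Cauchy–Schwarz gives

$$\mathbb E\|\tilde d_t-\mu_t\|_1\le\sqrt{\frac SM}+\sqrt{\frac{S^2H}{|D_1||D_2|}}.$$

Take $L(d)=\sum_t\|d_t-\tilde d_t\|_1$, with value $\infty$ if $d$ puts mass on an undemonstrated action at a cached state. This objective is separable and convex, and it is finite at $\mu$. The triangle inequality gives $\mathrm{Gap}\le2\sum_t\|\tilde d_t-\mu_t\|_1$. Since $M>N$, this proves the last bound in Theorem 3.

The learner also agrees with the expert until the trajectory leaves the cache of $D$. That event has probability at most $SH/N$, averaged over $D$. So $\mathbb E[\mathrm{Gap}]\le SH^2/N$.

For Corollary 4, Theorem 2 gives the lower bound. Theorem 1 gives the upper bound when $M\le N$. When $N<M\le N^2/(SH)$, we have $SH^{3/2}/N\le H\sqrt{S/M}$, and Theorem 3 applies. ∎

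### C.2 Proof of Theorem 5

We use the curvature of the loss to absorb sampling error, as in offset arguments for regression (Liang et al., 2015). Keep the notation $x_t,\mu_t,q_t$ of Appendix A, and write $\mu_t(g)$ for an expectation.

Since $\psi(u)=u/2-\ln\cosh(u/2)$,

$$u/2-u^2/8\le\psi(u)\le u/2-u^2/9\qquad(|u|\le1).$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$|\mu_t(g)-q_t(g)|\le\sqrt{2\mu_t(g^2)\varepsilon}+2\varepsilon\qquad\text{for all }t\text{ and }g\in\mathcal F_t. \tag{9}$$

Work on this event. With $w=\mu_t(g^2)$, the expression maximized in $L(\mu)$ is at most

$$\frac{|\lambda|}2\big(\sqrt{2w\varepsilon}+2\varepsilon\big)-\frac{\lambda^2w}9\le\frac98\varepsilon+\varepsilon\le3\varepsilon.$$

So $L(x)\le L(\mu)\le3H\varepsilon$. For all $g_t\in\mathcal F_t$ and $|\lambda|\le1$, it follows that

$$\sum_t\left[\frac\lambda2\big(x_t(g_t)-q_t(g_t)\big)-\frac{\lambda^2}8\big(x_t(g_t^2)+q_t(g_t^2)\big)\right]\le3H\varepsilon. \tag{10}$$

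For the first claim we may assume $\varepsilon\le1$. Taking $g_t=r_t$ and $\lambda=-\sqrt\varepsilon$ in (10) gives

$$\sum_t[q_t(r_t)-x_t(r_t)]\le6.5H\sqrt\varepsilon.$$

Adding (9) for each $t$ yields $\mathrm{Gap}\le10H\sqrt\varepsilon$.

For the second claim take $g_t=\mathbf 1\{a\ne\pi_t^E(s)\}$ and $\lambda=1$. Then $q_t(g_t)=0$ and $g_t^2=g_t$, so (10) gives $\sum_tx_t(g_t)\le8H\varepsilon$. This sum bounds the probability that the learner ever departs from the expert. Coupling the two policies gives $\mathrm{Gap}\le8H^2\varepsilon$. ∎
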